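# What learning algorithm is best at a given state size? Recurrent in-context learning of noisy linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learners are thought to keep an implicit linear model in their state and to update it as examples arrive. Gradient descent does this with $O(d)$ numbers, and the Sherman–Morrison recursion with $O(d^2)$. We ask what the best learner does at *every* state size, among all one-pass learners with arbitrary update rules. We assume Gaussian weights, Gaussian label noise of fixed positive variance, and $O(d)$ independent inputs. The inputs may follow any known distributions with bounded norm and second-moment matrix of norm $O(1/d)$.

First, we prove that every $M$-bit learner is matched, to any fixed accuracy, by preconditioned gradient descent on a single weight vector. The preconditioner is supplied by a state of $M+O(d\log d)$ bits that never sees a label. Second, for all but $O(d\log d)$ values of $M$, every near-optimal learner makes nearly the same predictions as a Sherman–Morrison recursion whose matrix is periodically decoded from the learner's own state and $O(d)$ auxiliary bits. Third, for isotropic inputs, beating gradient descent requires the moment matrix $X^\top X$ to be partly decodable from the state and $O(d\log d)$ auxiliary bits. For truncated Gaussian inputs, $\mu d^2$ bits lower the risk of tuned gradient descent by $\Theta(\min\{\mu,1\})$ as $d\to\infty$.

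## 1 Introduction

A sequence model performs **in-context learning** (ICL) when it builds a predictor from labeled examples in its prompt. Akyürek et al. (2023) proposed that such models store a smaller model in their activations and train it with a familiar algorithm. For $d$-dimensional linear regression they gave two constructions that proceed example by example: gradient descent, with hidden size $O(d)$, and Sherman–Morrison updates, with hidden size $O(d^2)$. Their trained models moved between such algorithms as capacity changed, and appeared to use hidden space more economically than the quadratic construction.

This leaves a basic question. Suppose a learner has more state than gradient descent needs, but too little for ridge regression. What should it do? It could remember the examples that surprised it most, keep many candidate models, or store a nonlinear code of the set of plausible weights. It is not evident that the best strategy resembles any standard algorithm.

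We show that it does, for one-pass learners in the noisy Gaussian-weight model of Section 2. Every such learner can be replaced by the update

$$\hat w\leftarrow \hat w+\frac{Px}{\sigma^2+x^\top Px}\,(y-\hat w^\top x),$$

where $P$ is read from a state that depends only on past inputs. The replacement costs an arbitrarily small fixed increase in risk and a bounded number of additional vectors. Thus the labels need only ever affect one weight vector, and they can affect it linearly.

Section 3 states this result and gives a variational formula for the optimal risk. Section 4 identifies the predictions of near-optimal learners. Section 5 shows that improving on gradient descent requires encoding the moment matrix, and determines up to constant factors what a quadratic state is worth on Gaussian inputs.

## 2 Preliminaries

Garg et al. (2022) established linear regression as a test problem for ICL. Optimality results for it usually fix the architecture. For example, the best single layer of linear attention performs a preconditioned gradient step (Ahn et al., 2023; Mahankali et al., 2024). Some recurrent layers build in gradient descent (Schlag et al., 2021) or recursive least squares (von Oswald et al., 2023). Bayesian online learning instead fixes the form of the approximate posterior (Opper, 1998; Manoel et al., 2017).

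Memory lower bounds allow arbitrary algorithms. Sharan et al. (2019) and Dagan et al. (2019) proved quadratic memory requirements for streaming regression. OpenAI (2026) showed that, with $O(d^2)$ bits, noiseless Gaussian regression needs $\Omega(d\log(1/\epsilon))$ examples. Jenkinson Alvarez (2026) determined the state dimension needed for exact ridge updates. These results bound resources. Our concern is the form of the optimal algorithm and its risk, at all state sizes and for general input distributions.

### 2.1 Linear regression prompts

Fix $\alpha,B,\sigma>0$ and let $n\le\alpha d$. The task is $w\sim N(0,I_d)$. The inputs $x_1,\dots,x_n$ and the query $x=x_{n+1}$ satisfy

$$|x_t|^2\le B,\qquad \mathbb E\,x_tx_t^\top\preceq (B/d)\,I. \tag{1}$$

The labels are $y_t=w^\top x_t+\sigma\xi_t$, with $\xi_t\sim N(0,1)$. The task, inputs, query and noises are mutually independent. Subject to (1), the inputs may be anisotropic, sparse, or nonlinear features of other variables, and their laws may vary with $t$.

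The **risk** of a prediction $\hat y$ is $\mathbb E(\hat y-w^\top x)^2$. We write $Q=d\,\mathbb E\,xx^\top$, and $\mathcal P$ for the symmetric matrices with $0\preceq P\preceq I$. The letter $c$ denotes positive constants that depend only on $\alpha,B,\sigma$ and may change from line to line. We use $\|\cdot\|$ for operator norm and $W_2$ for quadratic Wasserstein distance. Information is measured in nats.

### 2.2 Recurrent learners

An **$M$-bit learner** starts from a fixed state and computes

$$S_t=f_t(S_{t-1},x_t,y_t)\in\{0,1\}^M,\qquad \hat y=g(S_n,x).$$

The maps are arbitrary measurable functions and may depend on the input distributions. This includes any causal network whose entire recurrent state or cache fits in $M$ bits. Let $R^*(M)$ be the infimum of the risk over these learners. Randomization does not lower it, since one can fix the seed.

### 2.3 Preconditioned gradient descent

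For $P\in\mathcal P$, define

$$k(P,x)=\frac{Px}{\sigma^2+x^\top Px},\qquad \Psi(P,x)=\frac{Pxx^\top P}{\sigma^2+x^\top Px}.$$

Starting from $\hat w_0=0$, consider

$$\hat w_t=\hat w_{t-1}+k(P_{t-1},x_t)\,(y_t-\hat w_{t-1}^\top x_t). \tag{2}$$

Scalar matrices $P_t$ give normalized stochastic gradient descent. The choice $P_0=I$, $P_t=P_{t-1}-\Psi(P_{t-1},x_t)$ gives the **Sherman–Morrison recursion**. It computes the posterior $N(\hat w_t,P_t)$, whose mean is the ridge solution.

An **$M$-bit controller** is an automaton $s_t=h_t(s_{t-1},x_t)\in\{0,1\}^M$ that reads no labels. A **preconditioned learner** runs (2), with $P_t\in\mathcal P$ a function of $t$ and $s_t$, and predicts $\hat w_n^\top x$. Let $R_{\rm pre}(M)$ be the infimum of its risk over $M$-bit controllers and choices of $P_t$.

## 3 What learning algorithm makes the best use of a state?

We compare arbitrary learners with preconditioned ones. Theorem 1 is proved in Appendix A, and the two lemmas in Appendix D.

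### 3.1 Preliminaries

A learner that forgets part of its prompt no longer has a Gaussian posterior. Even if it remembers the posterior mean, it is left with a mixture of Gaussians with different covariances. Identifying the covariance can take $d^2$ bits. Our first lemma says that $O(d)$ bits suffice to make the mixture nearly Gaussian again.

**Lemma 1.** *For all $\epsilon,J>0$ there is $K$ with the following property. Let $F$ be a random element, $U_0$ a finite-valued function of $F$, and $G\in\mathcal P$ a function of $F$ with $\operatorname{tr}G^{-1}\le Jd$. There is a $Kd$-bit function $V$ of $F$ such that $U=(U_0,V)$ and $\bar G=\mathbb E[G\mid U]$ satisfy:*

*(a) $\mathbb E\|\mathbb E[G\mid U,Z]-\bar G\|_F^2\le\epsilon d$ for every $Z$ with $I(F;Z\mid U)\le Jd$;*

*(b) $\mathbb E\,W_2^2\big(\mathrm{law}(G^{1/2}g\mid U),N(0,\bar G)\big)\le\epsilon d$, where $g\sim N(0,I)$ is independent of $F$.*

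We apply this at checkpoints $0=t_0\le\dots\le t_T=n$, which divide the prompt into $T$ blocks of length at most $b=\lceil\alpha d/T\rceil$.

**Lemma 2.** *For every $T$ and $\epsilon>0$ there is $K=K(T,\epsilon,\alpha,B,\sigma)$ such that the following holds for all $d\ge K$ and every learner. There are augmented states $U_j=(S_{t_j},V_j)$, where $V_j$ is a $Kd$-bit function of $U_{j-1}$ and block $j$. There are also functions $m_j\in\mathbb R^d$ and $C_j\in\mathcal P$ of $U_j$, with $m_0=0$ and $C_0=I$, such that*

$$\mathbb E\,W_2^2\big(\mathrm{law}(w\mid U_j),N(m_j,C_j)\big)\le\epsilon d. \tag{3}$$

*If the Sherman–Morrison recursion across block $j$ takes $(m_{j-1},C_{j-1})$ to $(\tilde m_j,\tilde C_j)$, then $m_j$ is a rounding of $\tilde m_j$, and*

$$\mathbb E|m_j-\tilde m_j|^2\le\epsilon d,\qquad \mathbb E\big\|\mathbb E[\tilde C_j\mid U_j,w]-C_j\big\|_F^2\le\epsilon d. \tag{4}$$

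### 3.2 The best preconditioner for a controller

**Proposition 1.** *For a fixed controller, an optimal choice of preconditioners is*

$$P_0=I,\qquad P_t=\mathbb E\big[P_{t-1}-\Psi(P_{t-1},x_t)\,\big|\,s_t\big]. \tag{5}$$

*Its risk is $\mathbb E\operatorname{tr}(QP_n)/d$.*

One takes a Sherman–Morrison step and then averages over whatever the state forgets. Recursions of this kind are familiar from Markov jump filtering (Costa et al., 2005).

### 3.3 Optimality among all learners

**Theorem 1.** *In the setting of Section 2.1, for every $\epsilon>0$ there is $K=K(\epsilon,\alpha,B,\sigma)$ such that, for all $d\ge K$ and all $M$,*

$$R_{\rm pre}(M+Kd\log d)\le R^*(M)+\epsilon,\qquad R^*(M+Kd\log d)\le R_{\rm pre}(M)+\epsilon.$$

*Moreover, each $M$-bit learner is matched to within $\epsilon$ by a preconditioned learner whose controller has two parts: the original learner, run on the actual inputs with a fixed dummy task and noise vector, and $Kd\log d$ further bits.*

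Up to these errors, the optimal risk is therefore the infimum of $\mathbb E\operatorname{tr}(QP_n)/d$ over $M$-bit controllers, with $P_n$ given by (5). This optimization involves only the inputs.

**Discussion.** The constant $K$ depends on neither $M$ nor the input distributions. It matters that the overhead is nearly linear. For sparse inputs, storing the whole prompt can cost far fewer than $d^2$ bits, so the range of interesting state sizes depends on the distribution.

The theorem also applies when $M$ is of order $d^2$, where a learner retains a substantial part of its prompt. Even there, choosing what to remember according to the labels brings no advantage beyond the stated errors. The controller is not claimed to be computationally efficient.

## 4 What computation does a near-optimal learner perform?

Theorem 1 exhibits one good algorithm. A trained network might reach the same risk while making different predictions. To exclude this, we use the **squared prediction difference** of Akyürek et al. (2023). For two predictors evaluated on the same prompt and query, it is $\operatorname{SPD}=\mathbb E(\hat y_1-\hat y_2)^2$.

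Lemma 2 associates with a learner $\mathcal A$ a **decoded filter** $\mathcal F$. Within each block, $\mathcal F$ runs the Sherman–Morrison recursion. At each checkpoint it rounds its weight vector, discards its matrix, and decodes a new matrix $C_j$ from the state of $\mathcal A$ and $Kd$ auxiliary bits. It predicts $m_T^\top x$.

**Theorem 2.** *In the setting of Section 2.1, for every $\epsilon>0$ there are $T$ and $K$, depending only on $\epsilon,\alpha,B,\sigma$, such that the following holds for $d\ge K$ and all but at most $Kd\log d$ integers $M$. If an $M$-bit learner $\mathcal A$ has risk at most $R^*(M)+\gamma$, where $\gamma\le1$, then it has a decoded filter $\mathcal F$ with*

$$\operatorname{SPD}(\mathcal A,\mathcal F)\le\gamma+\epsilon.$$

The proof is in Appendix B. It works for every sufficiently large $T$, so the resets can be made arbitrarily frequent as a fraction of the prompt.

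## 5 Must the state encode the moment matrix?

In this section $n=\lfloor\alpha d\rfloor$ and $d\to\infty$. Call the inputs and query **isotropic** if they are identically distributed, satisfy (1), and obey

$$\|d\,\mathbb E\,xx^\top-I\|\to0,\qquad \mathbb E(|x|^2-1)^2\to0.$$

Let $\varphi(r)=r^2/(\sigma^2+r)$, $\rho_0=1$ and $\rho_t=\rho_{t-1}-\varphi(\rho_{t-1})/d$. The choice $P_t=\rho_tI$ in (2) is the classical tuning of online gradient descent. Its limiting risk $R_{\rm GD}=\lim\rho_n$ is determined by

$$\alpha=\log(1/R_{\rm GD})+\sigma^2(1/R_{\rm GD}-1).$$

Let $H_t=\sum_{i\le t}(x_ix_i^\top-I/d)$ be the centered moment matrix, so that $\mathbb E\|H_t\|_F^2=t+o(d)$. The best probe for $H_t$ from a state $s_t$ is its conditional expectation. We measure the probe's success by

$$D=\max_{t\le n}\frac1d\,\mathbb E\big\|\mathbb E[H_t\mid s_t]\big\|_F^2.$$

**Theorem 3.** *For isotropic inputs, every preconditioned learner has risk at least $R_{\rm GD}-cD-o(1)$.*

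*Consequently, suppose an arbitrary learner has risk at most $R_{\rm GD}-\gamma$, for a fixed $\gamma>0$ and large $d$. Then, for some fixed task and noise vector, its state together with $O_\gamma(d\log d)$ auxiliary bits attains $D\ge\gamma/(2c)$.*

There is no restriction on state size here. For Gaussian inputs the auxiliary bits alone give $D=o(1)$, by (14) below. The same inequality leads to a two-sided tradeoff.

**Theorem 4.** *Let the inputs and query be $N(0,I/d)$, conditioned on having squared norm at most $2$. There are $c_1,c_2>0$, depending only on $\alpha$ and $\sigma$, such that for every fixed $\mu>0$,*

$$c_1\min\{\mu,1\}-o(1)\le R_{\rm GD}-R^*(\mu d^2)\le c_2\min\{\mu,1\}+o(1).$$

The conditioning removes an event of exponentially small probability. Both theorems are proved in Appendix C.

## 6 Conclusion

For one-pass learning of noisy linear models with Gaussian weights, the implicit-model hypothesis describes an essentially optimal learner at every state size. One weight vector absorbs the labels, and the remaining state summarizes the inputs to supply a preconditioner. Gradient descent and Sherman–Morrison updates are the two ends of this family.

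The proofs use independent inputs, positive noise and $O(d)$ examples. They constrain the state carried between examples, so they do not restrict a transformer whose cache holds the whole prompt, and they do not address depth. We also leave open a closed-form solution of the optimization over controllers.

## References

- K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
- E. Akyürek, D. Schuurmans, J. Andreas, T. Ma, D. Zhou. What learning algorithm is in-context learning? Investigations with linear models. ICLR, 2023.
- O. Costa, M. Fragoso, R. Marques. *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.
- Y. Dagan, G. Kur, O. Shamir. Space lower bounds for linear prediction in the streaming model. COLT, 2019.
- R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. GAFA Seminar Notes, 2014.
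- R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. Ann. Probab., 2020.
- G. Evensen. Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. J. Geophys. Res., 1994.
- A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.
- S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
- Y. Geng, C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. IEEE Trans. Inf. Theory, 2014.
- P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. IEEE Trans. Inf. Theory, 2010.
- R. Jenkinson Alvarez. Prediction is not a sufficient memory state. arXiv:2610.13881, 2026.
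- A. Mahankali, T. Hashimoto, T. Ma. One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. ICLR, 2024.
- A. Manoel, F. Krzakala, E. Tramel, L. Zdeborová. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705, 2017.
- OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
- M. Opper. A Bayesian approach to on-line learning. In *On-line Learning in Neural Networks*, 1998.
- F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. J. Funct. Anal., 2000.
- I. Schlag, K. Irie, J. Schmidhuber. Linear transformers are secretly fast weight programmers. ICML, 2021.
- V. Sharan, A. Sidford, G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
- M. Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.
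- J. von Oswald et al. Uncovering mesa-optimization algorithms in transformers. arXiv:2309.05858, 2023.

## A Theorem 1

The filter of Lemma 2 is nearly as accurate as the original learner. However, its matrices depend on labels, and computing them requires whole blocks of data. After two technical lemmas, we remove these defects in turn.

### A.1 Linear updates

Write $k_t=k(P_{t-1},x_t)$, $L_t=I-k_tx_t^\top$ and

$$\mathcal U_t(\Sigma)=L_t\Sigma L_t^\top+\sigma^2k_tk_t^\top.$$

Suppose the inputs and gains are jointly independent of the task and noise. Given the inputs and gains, the error of (2) is $N(0,\Sigma_t)$, where $\Sigma_0=I$ and $\Sigma_t=\mathcal U_t(\Sigma_{t-1})$. The risk is $\mathbb E\operatorname{tr}(Q\Sigma_n)/d$. Completing the square gives, for $P\in\mathcal P$,

$$\mathcal U_t(P)=P-\Psi(P,x_t)+(\sigma^2+x_t^\top Px_t)\,uu^\top,\qquad u=k_t-k(P,x_t). \tag{6}$$

**Proof of Proposition 1.** Since $x_t$ is independent of the past, $\bar\Sigma_t=\mathbb E[\Sigma_t\mid s_t]$ satisfies $\bar\Sigma_t=\mathbb E[\mathcal U_t(\bar\Sigma_{t-1})\mid s_t]$. The map $\mathcal U_t$ is monotone. By (6) and induction, $\bar\Sigma_t$ dominates the matrix in (5), with equality when (5) supplies the gains. ∎

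**Lemma 3.** *Suppose each $P_{t-1}\in\mathcal P$ is determined by a past that is independent of $x_t$.*

*(a) $\mathbb E[L_t^\top L_t\mid\text{past}]\preceq(1+c/d)I$.*

*(b) $\mathbb E\operatorname{tr}\Sigma_t^2\le cd$ for $t\le n$.*

*(c) Let $C\in\mathcal P$ be determined before a block of length at most $b$. Starting from $C$, let the maps $\mathcal U_t$ of the block produce $\hat C$, and let the Sherman–Morrison recursion produce $\tilde C$. Then $\hat C\succeq\tilde C$ and*

$$\mathbb E\operatorname{tr}(\hat C-\tilde C)\le\frac cd\sum_{t\in\text{block}}\big(b+\mathbb E\|P_{t-1}-C\|_F^2\big).$$

*(d) An adapted recursion $z_t=L_tz_{t-1}+u_t$ with $\mathbb E|z_t|^4\le cd^2$ can be maintained in $O(d\log d)$ bits with root-mean-square error $c/d$.*

*Proof.* By (1), $|x_t|$ and $|k_t|$ are at most $c$, and both vectors have conditional second-moment matrix at most $(c/d)I$. Part (a) follows from

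$$|L_tv|^2\le|v|^2+2|v^\top k_t|\,|v^\top x_t|+|k_t|^2(v^\top x_t)^2.$$

For (b), put $\Delta=\mathcal U_t(\Sigma)-\Sigma$. Then $\|\Delta\|_F\le c(1+|\Sigma x_t|)$ and $\operatorname{tr}(\Sigma\Delta)\le c(1+|\Sigma x_t|)|\Sigma k_t|$. Hence $\mathbb E\operatorname{tr}\Sigma_t^2\le(1+c/d)\,\mathbb E\operatorname{tr}\Sigma_{t-1}^2+c$, and we iterate.

For (c), let $C'$ be the Sherman–Morrison matrix just before step $t$. The matrix $C-C'$ has rank at most $b$ and norm at most one, so $\|C-C'\|_F^2\le b$. By (6), step $t$ replaces the difference $\Delta$ of the two recursions by $L_t\Delta L_t^\top$ plus a positive semidefinite matrix of trace at most $c|(P_{t-1}-C')x_t|^2$. Take expectations and use (1) and (a).

For (d), after each step project onto the ball of radius $d^3$ and round to $d^{-3}\mathbb Z^d$. Projection is 1-Lipschitz, and the distance from $z_t$ to the ball has $L^2$ norm at most $cd^{-2}$. By (a), the $L^2$ error obeys $e_t\le(1+c/d)e_{t-1}+cd^{-2}$. ∎

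For a preconditioned learner, (b) gives $\mathbb E|\hat w_t|^4\le cd^2$. Applying (d) to $\hat w_t=L_t\hat w_{t-1}+k_ty_t$ proves the second inequality of Theorem 1.

### A.2 Selecting a matrix with a small ensemble

As in the ensemble Kalman filter (Evensen, 1994), we represent a covariance by samples. A bounded number of samples cannot estimate the matrix, but it can compare exponentially many candidates.

**Lemma 4.** *Let $\Sigma\succeq0$ be random with $\mathbb E\operatorname{tr}\Sigma^2\le cd$. Let $\Gamma_v$, $v\in\{0,1\}^{Kd}$, be random symmetric matrices of norm at most $c$. Given all these, let $z_1,\dots,z_N$ be independent $N(0,\Sigma)$, and put $\hat\Sigma=N^{-1}\sum_i z_iz_i^\top$. If $N$ is large enough in terms of $\epsilon,K,c$, then*

$$\mathbb E\max_v\big|\operatorname{tr}\Gamma_v(\hat\Sigma-\Sigma)\big|\le\epsilon d.$$

*Proof.* The eigenvalues of $\Sigma$ above $\lambda$ have expected sum at most $cd/\lambda$. By Cauchy–Schwarz, deleting those components from $\Sigma$ and the samples changes the left side by at most $cd/\sqrt\lambda$.

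For each $v$, what remains is a sum of $Nd$ independent centered chi-square variables with weights of magnitude at most $c\lambda/N$. Bernstein's inequality and a union bound give an expected maximum of at most $c\lambda d(\sqrt{K/N}+K/N)$. Choose $\lambda$, then $N$. ∎

Below, ensembles are stored as in Lemma 3(d). This adds $o(d)$ to the bound, which we absorb.

### A.3 Removing the labels

Fix a learner $\mathcal A$ and a large $T$. Apply Lemma 2, and later Lemma 4, with accuracy $T^{-4}$. Take $d\ge T$, so $b\le cd/T$. Write $R(\cdot)$ for risk, $\mathcal F$ for the decoded filter, and

$$r=\mathbb E\operatorname{tr}(QC_T)/d.$$

By (3), $|R(\mathcal F)-r|\le c/T$ and $\mathbb E|\mathbb E[w\mid U_T]-m_T|^2\le d/T^4$. Both predictions are functions of $(U_T,x)$. Expanding the square therefore gives

$$\big|R(\mathcal A)-R(\mathcal F)-\operatorname{SPD}(\mathcal A,\mathcal F)\big|\le cT^{-2}\sqrt{\operatorname{SPD}(\mathcal A,\mathcal F)}. \tag{7}$$

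In particular $r\le R(\mathcal A)+c/T$. It suffices to construct a preconditioned learner of risk at most $r+c/T$.

From now on, $w$ and $\xi$ denote a *dummy* task and noise. They have the original distributions and are independent of the real task and noise. The real task enters the analysis only through $\Sigma_t$.

First consider an ideal controller, which knows $w$ and is allowed to compute the states $U_j$ of the dummy run. At the start of block $j$ it draws and stores an ensemble $Z_j$ from $N(0,C_{j-1})$. It uses the preconditioners

$$P_t=\mathbb E[C_{j-1}\mid S_t,Z_j,w],\qquad t_{j-1}\le t<t_j.$$

These depend on the current state of $\mathcal A$ only, so evaluating them needs no second copy of that state. We claim that

$$\mathbb E\|P_t-C_{j-1}\|_F^2\le\mathbb E\|C_j-C_{j-1}\|_F^2+cd/T^4. \tag{8}$$

To see this, choose $v$ to minimize $\|C_j(S_{t_j},v)\|_F^2-2\operatorname{tr}(C_j(S_{t_j},v)\hat\Sigma)$, where $\hat\Sigma$ is formed from $Z_j$. Lemma 4 and comparison with $v=V_j$ show that the selected matrix satisfies the bound in (8). It is a function of $(S_t,Z_j,w)$ and the remaining inputs and noises. Those remaining variables are independent of $(C_{j-1},S_t,Z_j,w)$, so the conditional expectation $P_t$ is at least as accurate.

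Next, $\|\tilde C_j-C_{j-1}\|_F^2\le b$ and $\|\tilde C_j\|_F\le\|C_{j-1}\|_F$. By (4),

$$\mathbb E\|\tilde C_j-C_j\|_F^2\le\mathbb E\|C_{j-1}\|_F^2-\mathbb E\|C_j\|_F^2+2d/T^2.$$

Summing over $j$ yields

$$\sum_j\mathbb E\|C_j-C_{j-1}\|_F^2\le cd. \tag{9}$$

Extend all the maps to unreachable states, keeping their matrix values in $\mathcal P$. Given $w$, the checkpoint states form a Markov chain. Let $J_j(u,w,\Sigma)$ be the expected final value of $\operatorname{tr}(Q\Sigma_n)$ when the ideal controller starts at checkpoint $j$ in state $u$ with error covariance $\Sigma$. The maps $\mathcal U_t$ are affine, so Lemma 3(a) gives

$$J_j(u,w,\Sigma)=\operatorname{tr}\big(\Gamma_j(u,w)\Sigma\big)+J_j(u,w,0),\qquad 0\preceq\Gamma_j\preceq cI.$$

Let $\hat C_j$ be the image of $C_{j-1}$ under the maps $\mathcal U_t$ of block $j$. Telescoping,

$$\mathbb EJ_0(U_0,w,I)-rd=\sum_j\mathbb E\operatorname{tr}\Big[\Gamma_j(U_j,w)\big((\hat C_j-\tilde C_j)+(\tilde C_j-C_j)\big)\Big].$$

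By Lemma 3(c), (8) and (9), the first differences contribute at most $c(b/d)(Tb+d)\le cd/T$. By (4) and Cauchy–Schwarz, each second difference contributes at most $cd/T^2$. The ideal controller therefore has risk at most $r+c/T$.

### A.4 Computing the controller in one pass

The only operation that may be impossible in one pass is computing $V_j$. We instead select a string that is nearly as useful.

For each $j$, maintain a separate ensemble from time $0$ to time $t_j$. Each member follows

$$z_0\sim N(0,I),\qquad z_t=L_tz_{t-1}+\sigma k_t\zeta_t,$$

with its own independent standard Gaussian noises $\zeta_t$. Ensemble $j$ has no influence on the gains up to time $t_j$. Given the inputs, those gains, $S_{t_j}$ and $w$, its members are thus independent $N(0,\Sigma_{t_j})$. Let $\hat\Sigma_j$ be their empirical second-moment matrix.

At checkpoint $j$, choose $v$ to minimize $J_j((S_{t_j},v),w,\hat\Sigma_j)$, and set $U_j'=(S_{t_j},v)$. During the next block, act as the ideal controller would from state $U_j'$.

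One of the candidates is the string that the ideal transition from $U'_{j-1}$ would have produced. Lemmas 3(b) and 4 therefore give

$$\mathbb EJ_j(U_j',w,\Sigma_{t_j})\le\mathbb EJ_{j-1}(U_{j-1}',w,\Sigma_{t_{j-1}})+cd/T^4.$$

Summing shows that this controller also has risk at most $r+c/T$.

Its randomness consists of the dummy task, the dummy noise and the ensemble seeds, all independent of the real prompt. Fix values at which the risk is no larger than its mean, and build them into the transition maps. The state now consists of $S_t$ and at most $T+1$ ensembles, whose sizes do not depend on $d$ or $M$. Hence, for some $K_T$,

$$R_{\rm pre}(M+K_Td\log d)\le r+c/T\le R(\mathcal A)+2c/T. \tag{10}$$

Taking $T$ large proves Theorem 1. ∎

## B Theorem 2

By (10), the second inequality of Theorem 1, and $|R(\mathcal F)-r|\le c/T$, there is an integer $\Delta=O_T(d\log d)$ with

$$R(\mathcal F)\ge R^*(M+\Delta)-c/T.$$

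Since $R(\mathcal A)\le B+1$, we have $\operatorname{SPD}(\mathcal A,\mathcal F)\le 2R(\mathcal A)+2R(\mathcal F)\le c$. Then (7) gives

$$\operatorname{SPD}(\mathcal A,\mathcal F)\le\gamma+R^*(M)-R^*(M+\Delta)+c/T.$$

The function $R^*$ is nonincreasing with values in $[0,B]$, so $\sum_{M\ge0}(R^*(M)-R^*(M+\Delta))\le B\Delta$. At most $2B\Delta/\epsilon$ terms exceed $\epsilon/2$. Take $T\ge2c/\epsilon$. ∎

## C Theorems 3 and 4

### C.1 Theorem 3

By Proposition 1 we may use the matrices (5). Put

$$A_t=P_t-\rho_tI,\qquad a_t=\mathbb E\|A_t\|_F^2/d,\qquad e_t=\mathbb E\operatorname{tr}A_t/d.$$

The risk is $R_{\rm GD}+e_n+o(1)$. All error terms below are uniform in $t$ and in the controller.

**Bounding $a_t$.** If $Y$ is a function of $x_1,\dots,x_i$ and $i\le t$, independence of later inputs gives $\mathbb E[\mathbb E[Y\mid s_i]\mid s_t]=\mathbb E[Y\mid s_t]$. Set $\beta_i=\varphi(\rho_{i-1})$ and $E_i=\Psi(P_{i-1},x_i)-\beta_ix_ix_i^\top$. Unrolling (5) yields

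$$A_t=-\mathbb E\Big[\sum_{i\le t}\beta_i(H_i-H_{i-1})+\sum_{i\le t}E_i\ \Big|\ s_t\Big]. \tag{11}$$

The numbers $\beta_i\in[0,1]$ decrease. By summation by parts, the first sum is a nonnegative combination of $H_1,\dots,H_t$ with total weight at most one. Its conditional expectation has mean squared Frobenius norm at most $Dd$.

For symmetric $Y$, expanding $P_{i-1}=\rho_{i-1}I+A_{i-1}$ gives

$$|\operatorname{tr}(YE_i)|\le c\big(|A_{i-1}x_i|+\big||x_i|^2-1\big|\big)\big(|Yx_i|+|YP_{i-1}x_i|\big).$$

Take the supremum over $\|Y\|_F\le1$, first before and then after averaging over $x_i$. Using (1) and Cauchy–Schwarz,

$$\mathbb E\|E_i\|_F^2\le ca_{i-1}+o(1),\qquad \mathbb E\|\mathbb E[E_i\mid x_{<i}]\|_F^2\le\frac{ca_{i-1}+o(1)}{d}.$$

Splitting the sum into a martingale and its drift, and using $t\le\alpha d$,

$$\mathbb E\Big\|\sum_{i\le t}E_i\Big\|_F^2\le c\sum_{i<t}a_i+o(d). \tag{12}$$

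Thus $a_t\le2D+(c/d)\sum_{i<t}a_i+o(1)$. Grönwall's inequality gives $a_t\le cD+o(1)$.

**Bounding $e_t$.** Let $u=x_t/|x_t|$, with any unit vector if $x_t=0$. Define

$$\ell=u^\top P_{t-1}u,\qquad q_t=|A_{t-1}u|^2-(u^\top A_{t-1}u)^2\ge0.$$

Then

$$\operatorname{tr}\Psi(P_{t-1},x_t)=\varphi(\ell)+\frac{q_t}{\sigma^2+\ell}+O\big(\big||x_t|^2-1\big|\big).$$

Isotropy gives $\mathbb E\ell=\rho_{t-1}+e_{t-1}+o(1)$ and $\mathbb E|A_{t-1}u|^2=a_{t-1}+o(1)$. On $[0,1]$ we have $0\le\varphi'\le1$ and $0\le\varphi''\le c$. Taylor expansion at $\rho_{t-1}$ yields

$$e_t=\Big(1-\frac{\varphi'(\rho_{t-1})}d\Big)e_{t-1}-\frac{\kappa_t}{d}+o(1/d),\qquad \frac{\mathbb Eq_t}{\sigma^2+1}\le\kappa_t\le ca_{t-1}+o(1). \tag{13}$$

Hence $e_n\ge-cD-o(1)$, which is the first claim. For the second, apply it to the controller of Theorem 1 with $\epsilon=\gamma/4$. ∎

### C.2 Theorem 4

**Upper bound.** We show that every $M$-bit controller satisfies

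$$D\le cM/d^2+o(1). \tag{14}$$

Let $Y=\mathbb E[H_t\mid s_t]$. The standard tail bound for the norm of a Gaussian matrix gives a constant $L$ with $\mathbb E(\|H_t\|-L/2)_+^2=o(1)$. By Jensen's inequality, the event $\|Y\|>L$ contributes $o(d)$ to $\mathbb E\|Y\|_F^2$. Replace $Y$ by zero on that event. We still have $\mathbb E\operatorname{tr}(YH_t)=\mathbb E\|Y\|_F^2$.

For fixed symmetric $Y$ with $\lambda\|Y\|\le1/4$, the chi-square moment generating function gives

$$\mathbb E\exp\big(\lambda d\operatorname{tr}(YH_t)-2\lambda^2n\|Y\|_F^2\big)\le1+o(1),$$

where $o(1)$ accounts for conditioning the inputs. Sum this over the at most $2^M$ values of $Y$ and apply Jensen's inequality:

$$(\lambda d-2\lambda^2n)\,\mathbb E\|Y\|_F^2\le M\log2+o(1).$$

A small constant $\lambda$ proves (14). Theorems 1 and 3 now give $R_{\rm GD}-R^*(\mu d^2)\le c\mu+o(1)$. The difference is also at most one.

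**Lower bound.** By monotonicity, it suffices to treat $\mu$ below a small constant. Let the controller store $v_i=\operatorname{sign}(x_i)/\sqrt d$ for $i\le p=\lfloor\mu d/2\rfloor$. Put $Y=\sum_{i\le p}(v_iv_i^\top-I/d)$. This matrix is traceless, and $\mathbb E\|Y\|_F^2\le p$. Also,

$$\mathbb E\operatorname{tr}\big(Y(H_i-H_{i-1})\big)=\begin{cases}2/\pi+o(1),&i\le p,\\0,&i>p.\end{cases}$$

By (14) and Section C.1, $a_i\le c\mu+o(1)$. For $t\ge p$, the matrix $Y$ is a function of $s_t$. The $\beta_i$ are bounded below by a positive constant, so (11) and (12) give, for some $c'>0$,

$$-\mathbb E\operatorname{tr}(YA_t)\ge c'p-cp\sqrt{t/d}-o(d).$$

Choose a small constant $\tau\le\alpha$, independent of $\mu$, and assume $\mu\le\tau$. For $p\le t\le\tau d$ and large $d$, the right side is at least $c'p/2$. By Cauchy–Schwarz, the traceless part $A_t^\circ$ of $A_t$ satisfies $\mathbb E\|A_t^\circ\|_F^2\ge c'^2p/4$.

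The direction of the next input is uniform on the sphere, so $\mathbb Eq_{t+1}=\mathbb E\|A_t^\circ\|_F^2/d-o(1)$. Therefore $\kappa_t=\Omega(\mu)$ for $\Omega(d)$ steps. All $\kappa_t$ are nonnegative, and products of the multipliers in (13) are at least $e^{-\alpha}-o(1)$. It follows that $e_n\le-c_1\mu+o(1)$. By Lemma 3(d), the weight vector fits in the remaining $\mu d^2/2$ bits. ∎

## D Lemmas 1 and 2

### D.1 Lemma 1(a)

The proof combines an energy increment (Frieze and Kannan, 1999) with message compression by rejection sampling (Harsha et al., 2010).

Let $K=h^2$, with $h$ a large integer. Let $\mathcal E_i\in[0,1]$ be the supremum of $\mathbb E\|\mathbb E[G\mid U_0,V]\|_F^2/d$ over $ihd$-bit functions $V$ of $F$. Some $i<h$ has $\mathcal E_{i+1}-\mathcal E_i\le1/h$. Choose $V$ within $1/h$ of $\mathcal E_i$. By orthogonality of conditional expectations, every further $hd$-bit function $W$ of $F$ satisfies

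$$\mathbb E\|\mathbb E[G-\bar G\mid U,W]\|_F^2\le2d/h. \tag{15}$$

Now let $I(F;Z\mid U)\le Jd$. Let $\ell$ be the density of $\mathrm{law}(Z\mid F)$ with respect to $\mathrm{law}(Z\mid U)$. Put $\lambda=2^{hd/2}$ and $p_F=\Pr(\ell>\lambda\mid F)$. Since $\mathbb E(\log\ell)_+\le Jd+1$, we have $\mathbb Ep_F=O((J+1)/h)$.

For each value $u$ of $U$, independently draw a list of $2^{hd}$ samples from $\mathrm{law}(Z\mid U=u)$. Given $F$, go through the appropriate list and accept each sample with probability $\ell\,\mathbf 1\{\ell\le\lambda\}/\lambda$. Let $W$ be the first accepted index, or $1$ if there is none, and let $Z_W$ be that sample.

An accepted sample has the law of $Z$ given $F$ and $\ell\le\lambda$. The probability of no acceptance is at most $e^{-(1-p_F)\lambda}\le p_F+e^{-\lambda}$. Thus $(F,Z_W)$ is within $O((J+1)/h)$ of $(F,Z)$ in total variation.

Let $\Gamma(U,Z)=\mathbb E[G-\bar G\mid U,Z]$, which has norm at most one. Once the lists and acceptance coins are fixed, $W$ is a function of $F$, and $\Gamma(U,Z_W)$ is a function of $(U,W)$. By (15) and Cauchy–Schwarz,

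$$\mathbb E\|\Gamma(U,Z)\|_F^2=\mathbb E\operatorname{tr}\big(\Gamma(U,Z)(G-\bar G)\big)\le d\sqrt{2/h}+O\big((J+1)d/h\big).$$

Take $h$ large. ∎

### D.2 Lemma 1(b)

We use the invariance of a Gaussian under normalized sums, in the spirit of Geng and Nair (2014), together with a martingale coupling (compare Eldan et al., 2020). The idea of completing a martingale to a Gaussian goes back to Maurey; see Eldan and Lehec (2014).

Fix a small $\theta>0$ and an integer $L\ge\max\{2/\theta,1/\epsilon\}$. Choose $V$ by part (a), with parameters $1/L$ and $LJ$ in place of $\epsilon$ and $J$.

Given $F$, let $z_1,\dots,z_L$ be independent $N(0,G)$. Then $z=L^{-1/2}\sum_lz_l$ has the same law as $G^{1/2}g$ given $U$. Moreover,

$$I(F;z_1,\dots,z_L\mid U)\le L\,\mathbb E\,\mathrm{KL}\big(N(0,G)\,\|\,N(0,I)\big)\le\tfrac L2\,\mathbb E\log\det G^{-1}\le LJd.$$

**Resampling the covariance.** We can generate $(U,z_1,\dots,z_L)$ in another way. At step $l$, draw a fresh $G_l$ from $\mathrm{law}(G\mid U,z_{<l})$ and a fresh standard Gaussian $g_l$, and set $z_l=G_l^{1/2}g_l$.

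By (a), the conditional mean of $G_l$ is within $\sqrt{d/L}$ of $\bar G$ in root-mean-square Frobenius norm. The deviations from these means are martingale differences of mean square at most $d$. Therefore

$$\Big(\mathbb E\Big\|\frac1L\sum_{i\le l}(G_i-\bar G)\Big\|_F^2\Big)^{1/2}\le2\sqrt{d/L},\qquad l\le L. \tag{16}$$

**Fixing the total covariance.** Set $R_0=\bar G+\theta I$. Let $\Pi_l$ project onto the eigenspaces of $R_{l-1}$ with eigenvalue at least $\theta/2$, and put

$$R_l=R_{l-1}-\Pi_lG_l\Pi_l/L.$$

Since $1/L\le\theta/2$, every $R_l$ is positive semidefinite. With one more independent Gaussian $g_{L+1}$, define

$$z^*=L^{-1/2}\sum_{l\le L}\Pi_lG_l^{1/2}g_l+R_L^{1/2}g_{L+1}.$$

The matrices $G_l,\Pi_l,R_l$ are determined before $g_l$ is drawn. For each $v\in\mathbb R^d$, it follows that

$$\exp\Big(\mathrm i\,L^{-1/2}\sum_{i\le l}v^\top\Pi_iG_i^{1/2}g_i-\tfrac12v^\top R_lv\Big)$$

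is a bounded martingale in $l$. Hence, given $U$, the vector $z^*$ is exactly $N(0,\bar G+\theta I)$.

**Bounding the change.** Let $\bar R_l=(1-l/L)\bar G+\theta I$ and $\delta_l=\|R_l-\bar R_l\|_F$. On the range of $I-\Pi_l$, the quadratic form of $\bar R_{l-1}-R_{l-1}$ is at least $\theta/2$. Thus

$$\|I-\Pi_l\|_F\le2\delta_{l-1}/\theta,\qquad \|G_l-\Pi_lG_l\Pi_l\|_F\le4\delta_{l-1}/\theta.$$

By (16), the $L^2$ norms satisfy

$$\|\delta_l\|_2\le2\sqrt{d/L}+\frac4{\theta L}\sum_{i<l}\|\delta_i\|_2.$$

Consequently $\|\delta_l\|_2\le\eta\sqrt d$, where $\eta=2e^{4/\theta}/\sqrt L$. Orthogonality of the increments gives

$$\mathbb E|z-z^*|^2\le\frac1L\sum_l\mathbb E\|I-\Pi_l\|_F^2+\mathbb E\operatorname{tr}R_L\le\big(4\eta^2/\theta^2+\theta+\eta\big)d.$$

Finally, $W_2^2(N(0,\bar G+\theta I),N(0,\bar G))\le\theta d$. Choose $\theta$ small and then $L$ large. ∎

### D.3 Lemma 2

We use two published inequalities for $\nu=N(m,C)$ with $0\prec C\preceq I$ and a law $\pi$ with finite second moment:

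$$W_2^2(\pi,\nu)\le2\,\mathrm{KL}(\pi\|\nu),\qquad \mathrm{KL}(\pi\|\nu)\le W_2(\pi,\nu)\Big(\mathbb E_\pi\Big|\nabla\log\frac{d\pi}{d\nu}\Big|^2\Big)^{1/2}.$$

The first is due to Talagrand (1996). The second follows from the HWI inequality of Otto and Villani (2000).

Fix a small $\epsilon_0>0$ and take $d\ge1/\epsilon_0$. We construct the states inductively and track

$$\Delta_j=\frac1d\,\mathbb E\,\mathrm{KL}\big(\mathrm{law}(w\mid U_j)\,\|\,N(m_j,C_j)\big),\qquad \Delta_0=0.$$

We also maintain the pointwise bound $\operatorname{tr}C_j^{-1}\le d+t_jB/\sigma^2$.

**Reading a block.** Let $F$ consist of $U_{j-1}$ and block $j$. The block is generated from $w$ by the same channel under the true conditional prior and under its Gaussian approximation. The chain rule for relative entropy and Talagrand's inequality give

$$\mathbb E\,W_2^2\big(\mathrm{law}(w\mid F),N(\tilde m_j,\tilde C_j)\big)\le2\Delta_{j-1}d. \tag{17}$$

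Since $\tilde C_j^{-1}=C_{j-1}^{-1}+\sigma^{-2}\sum_{t\in\text{block}}x_tx_t^\top$, we have $\operatorname{tr}\tilde C_j^{-1}\le d+t_jB/\sigma^2$.

**Storing the mean.** Let $m_j$ be the point nearest to $\tilde m_j$ in a $\sqrt{\epsilon_0d}$-net of the ball of radius $2\sqrt d$. Its index takes $O(d\log(1/\epsilon_0))$ bits. By (17), $\tilde m_j$ is within mean square $2\Delta_{j-1}d$ of $\mathbb E[w\mid F]$. By Jensen's inequality, the latter has mean squared distance $O(1)$ from the ball. Hence

$$\mathbb E|m_j-\tilde m_j|^2\le c(\Delta_{j-1}+\epsilon_0)d.$$

**Forgetting the block.** Apply Lemma 1 with accuracy $\epsilon_0$ to $G=\tilde C_j$ and the finite-valued variable $(S_{t_j},m_j)$. Let $V_j$ consist of the resulting string and the index of $m_j$. Put $\bar C_j=\mathbb E[\tilde C_j\mid U_j]$.

The information $I(F;w\mid U_j)$ is at most the information in the whole prompt about $w$, which is at most $nB/(2\sigma^2)$. A constant $J$ therefore suffices, and part (a) gives

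$$\mathbb E\|\mathbb E[\tilde C_j\mid U_j,w]-\bar C_j\|_F^2\le\epsilon_0d.$$

Averaging the couplings in (17) given $U_j$, and applying part (b), gives

$$\mathbb E\,W_2^2\big(\mathrm{law}(w\mid U_j),N(m_j,\bar C_j)\big)\le c\eta_j^2d,\qquad \eta_j=\sqrt{\Delta_{j-1}+\epsilon_0}.$$

**Returning to relative entropy.** Assume $\eta_j\le1$, and set $C_j=(1-\eta_j)\bar C_j+\eta_jI$. Convexity of the trace of the inverse gives $\operatorname{tr}C_j^{-1}\le\operatorname{tr}\bar C_j^{-1}\le d+t_jB/\sigma^2$. Comparing eigenvalues,

$$W_2^2\big(N(0,C_j),N(0,\bar C_j)\big)\le\tfrac14\eta_j^2\operatorname{tr}\bar C_j^{-1}\le c\eta_j^2d.$$

Also $\|C_j-\bar C_j\|_F^2\le\eta_j^2d$. Thus (3) and (4) hold with $c\eta_j^2$ in place of $\epsilon$.

Given the first $t_j$ examples, the posterior is Gaussian and its precision matrix has trace at most $cd$. Fisher information is convex under mixtures, so the density $p$ of $w$ given $U_j$ satisfies $\mathbb E|\nabla\log p(w\mid U_j)|^2\le cd$. The Wasserstein coupling and $\|C_j^{-1}\|\le1/\eta_j$ give

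$$\mathbb E|C_j^{-1}(w-m_j)|^2\le2\,\mathbb E\operatorname{tr}C_j^{-1}+2\eta_j^{-2}\cdot c\eta_j^2d\le cd.$$

The HWI inequality and Cauchy–Schwarz now yield

$$\Delta_j\le c\eta_j=c\sqrt{\Delta_{j-1}+\epsilon_0}.$$

For fixed $T$, the resulting bounds on $\eta_1,\dots,\eta_T$ tend to zero with $\epsilon_0$, uniformly in $d$, the learner and the input distributions. Choose $\epsilon_0$ so that $\eta_j\le1$ and $c\eta_j^2\le\epsilon$ for every $j$. ∎
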